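# Sequential Shortest Path Interdiction with a Strategic Evader and Partially Observed Paths

Claude

*Autonomous unpublished manuscript*

An interdictor who does not know the arc costs of a network with $m$ arcs blocks at most $k$ arcs per period, and an evader then takes any surviving path. The interdictor sees the exact total cost of this path, and sees each of its arcs independently with probability $p$. We ask for how many periods the evader can pay less than he would against a fully informed interdictor. The answer is polynomial if $p=1$, or if $p>0$ is fixed and the evader always takes a shortest path. We show that for every fixed $p<1$, the expected number of such periods under the best policy is $\exp(m^{1-o(1)})$ in the worst case over networks, budgets, costs and evaders. More precisely, its logarithm is $((1-p)m)^{1-o(1)}$ whenever $(1-p)m\ge m^{\varepsilon}$ for a fixed $\varepsilon>0$. For fixed $k$ and $p<1$, the worst case is $m^k$ up to logarithmic factors, as if no arcs were seen at all. Large costs are essential. For integer costs at most $M$, we give a policy that with high probability limits the number of such periods to $M^2$ times a polynomial in the network size, $1/p$ and $\log M$. The exponent 2 cannot be lowered.

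*Key words:* network interdiction, shortest path, learning, strategic evader, response-imperfect feedback

## 1. Introduction

**Background and Motivation.** In shortest path interdiction, an *interdictor* (she) removes up to $k$ arcs from a network in order to lengthen the cheapest route of an *evader* (he); see Israeli and Wood (2002). Borrero et al. (2016) introduced a repeated version in which she must learn the network from his moves. If she sees each path and its total cost, then a number of periods linear in the number $m$ of arcs suffices (Borrero et al. 2019).

Yang et al. (2021) relax this model in two ways. First, they weaken the feedback. *Standard* feedback reveals only the total cost. *Response-imperfect* feedback also reveals each arc of the path with probability $p_r$. *Value-imperfect* feedback further reveals the cost of a revealed arc with probability $p_v$. Second, they allow a *general* evader, who need not take a shortest path.

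Their performance measure for a general evader counts the periods in which he pays less than the full-information value. They bound it by $\binom mk+1$ under standard feedback. Under value-imperfect feedback they obtain the expected bound $m/(p_rp_v)$, which they note persists for a general evader. For the intermediate, response-imperfect case they report encouraging experiments against a shortest-path evader, but no better bound.

**Partial Sightings of a Strategic Evader.** We ask what happens when response-imperfect feedback meets a general evader. Suppose that sensors detect each arc he uses with probability $0.99$, and that his total cost is reported exactly. Can he exploit the remaining one percent?

Each relaxation is harmless alone. With perfect sensors, every path gives an exact linear equation for the costs, however it was chosen. Against a shortest-path evader, the interdictor can repeat a decision and assemble a shortest path from the fragments she sees. Neither argument depends on the magnitude of the costs. We show that the two relaxations together are almost as damaging as having no sensors.

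The closest earlier lower bound is Proposition 2 of Yang et al. (2021). It concerns their own class of policies, under standard feedback and without information updates. Ketkov and Prokopyev (2020) study strategic evasion against a prescribed greedy interdictor, and their theoretical results assume perfect feedback. We know of no earlier superpolynomial lower bound under response-imperfect feedback with a fixed $p_r>0$.

There is also related work in statistics. Lower bounds for regression with missing covariates concern parameter estimation (Diakonikolas et al. 2025, Ray Choudhury et al. 2026), whereas the interdictor needs only one optimal decision. At any fixed erasure rate below one, strings of non-negligible probability can be recovered efficiently (Moitra and Saks 2013). Our evader accordingly randomizes over very many paths.

**Contribution.** Write $p=p_r$ and $q=1-p$. Our lower bounds hold for all policies, including randomized ones with unlimited computing power, on acyclic networks with parallel arcs.

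Our main result determines the worst case over networks with $m$ arcs and over all budgets. If $qm\ge m^\varepsilon$, the logarithm of the expected number of losing periods is $(qm)^{1-o(1)}$ (Theorem 2). On this scale, nothing improves on two naive methods: trying all decisions, or waiting until entire paths happen to be seen.

Second, for fixed $k$ and $p<1$ we prove a lower bound of order $(m/\log m)^k$ (Theorem 1). Thus the bound $\binom mk+1$ is optimal up to logarithmic factors, even with the extra feedback.

Third, for integer costs at most $M$ and fixed $0<p<1$, we show that the optimal exponent of $M$ is two, among bounds polynomial in the network size (Theorem 3 and Corollary 1).

Several of our tools have known sources.

- Lemma 2 is an erasure analogue of the near-uniformity of random subset sums (Impagliazzo and Naor 1996) and of the fooling distributions of Sherstov (2019). Its proof uses a discrete form of an inequality of Glaeser (1963).
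- Lemma 4 adapts the Fourier argument for random projections (Kaufman 1968), in the spirit of leftover hashing (Impagliazzo et al. 1989).
- Theorem 2 uses the evaluation and interpolation scheme behind fast integer multiplication (Toom 1963).
- Theorem 3 combines best-case decisions (Borrero et al. 2022), unbiased imputation (Cesa-Bianchi et al. 2011) and a determinant argument from linear bandits (Abbasi-Yadkori et al. 2011).

Section 2 gives the model and benchmark bounds. Sections 3 and 4 treat small and large budgets, Section 5 treats bounded costs, and Section 6 concludes. All proofs are in Appendix A.

## 2. Mathematical Model and Benchmark Bounds

### 2.1. Problem Description

An *instance* consists of a directed network $G$ with $n$ nodes and $m$ arcs, a budget $k\ge1$, and a compact box $\mathcal C^0\subset\mathbb R^m_+$ containing the unknown cost vector $c$. Node $1$ is the source and node $n$ is the destination. No set of at most $k$ arcs separates them.

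A *decision* is a set $I$ of at most $k$ arcs. Let $z_{\hat c}(I)$ be the least $\hat c$-cost of a $1$–$n$ path avoiding $I$, and let $z^*=\max_I z_c(I)$. Each period $t=1,2,\dots$ has three steps.

(*i*) The interdictor selects a decision $I^t$.

(*ii*) The evader, who knows $c$, selects a simple $1$–$n$ path $P^t$ avoiding $I^t$.

(*iii*) The interdictor observes $z^t=c(P^t)$, and *sights* each arc of $P^t$ independently with probability $p$.

Both players may randomize. The evader is *greedy* if he always takes a shortest path. We call period $t$ a *loss* if $z^t<z^*$. The *generalized time-stability* of Yang et al. (2021) is
$$\tilde\tau=1+|\{t: z^t<z^*\}|.$$
Its minimax value for an instance is
$$\tau^*=\inf_{\text{policies}}\ \sup_{c\in\mathcal C^0,\ \text{evaders}}\mathbb E[\tilde\tau].$$

**Remark 1.** We use an infinite horizon. With horizon $T$, each lower bound $x$ on $\tau^*$ below becomes $\min\{x,T/2\}$. Parallel arcs can be removed by subdividing every arc. A policy for the subdivided network can be simulated on the original one with sighting probability $1-q^2$. Hence, for fixed $p$, forbidding parallel arcs changes only the constants in our bounds. ■

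### 2.2. Benchmarks

Proposition 5 of Yang et al. (2021) gives $\tau^*\le\binom mk+1$ without using sightings. The following bounds are simple consequences of the dimension argument of Borrero et al. (2019). We record them for comparison.

**Proposition 1.** *For every instance:*

(*i*) *If $p>0$, then $\tau^*\le 1+mp^{-m}$. For all $p$, $\tau^*\le1+m4^{qm}$.*

(*ii*) *If $p>0$, then some policy has $\mathbb E[\tilde\tau]\le1+m^2/p$ against every greedy evader.*

## 3. Lower Bounds for a Given Budget

### 3.1. Indistinguishable Scenarios

For distributions on a finite set, let $\mathrm{TV}(\mu,\nu)=\frac12\|\mu-\nu\|_1$ and $H(\mu,\nu)=\|\sqrt\mu-\sqrt\nu\|_2$. Recall that $\mathrm{TV}\le H$ and $H^2\le2\,\mathrm{TV}$.

A *scenario* consists of a cost vector and, for each decision, a distribution from which the evader draws his path afresh in each period.

**Lemma 1.** *Let $\mathcal S$ be a finite set of scenarios, with distinct associated decisions $I_h$, $h\in\mathcal S$. Let $\eta>0$, and let a reference feedback distribution $\nu_I$ be given for every decision $I$. Suppose that in scenario $h$, every decision $I\ne I_h$ surely produces a loss and has a feedback distribution within $H$-distance $\eta$ of $\nu_I$. Put*
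$$T_0=\big\lfloor\min\{|\mathcal S|/4,\ 1/(16\eta^2)\}\big\rfloor .$$
*Then for every policy there is a scenario in which, with probability at least $1/2$, the first $T_0$ periods are all losses. In particular, $\tau^*\ge\min\{|\mathcal S|/8,\ 1/(32\eta^2)\}$.*

In our constructions, $\mathcal C^0$ is any box containing the cost vectors of the scenarios. In scenario $h$ the evader answers $I_h$ with a shortest path.

### 3.2. Registers

A *register* of length $L$ is a chain of $L$ pairs of parallel arcs. A crossing is described by $x\in\{0,1\}^L$, where $x_j=1$ means that the upper arc of pair $j$ is used. The interdictor's *view* of the crossing is $x$ with each coordinate erased independently with probability $q$.

**Lemma 2.** *Let $q>0$, let $W\ge2$ be an integer, and let $L=\lceil24\ln W/q\rceil$. There are $w\in\{0,\dots,W-1\}^L$ and an integer $w_0$ with the following property. For each integer $s$ with $16|s|\sqrt L<W$, there is a distribution $\mu_s$ on $\{x: w\cdot x=w_0+s\}$ whose view has a distribution $O_s$ satisfying*
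$$H(O_s,O_0)\le16|s|\sqrt L/W.$$

We call this a *$W$-register*, and call $w\cdot x-w_0$ the *value* of a crossing. A register lets the evader adjust his cost by a prescribed small amount while barely changing the distribution of the sightings.

### 3.3. Staged Networks

A *staged network* has $k$ stages in series, and each stage has $K$ cells in series. A cell consists of a *rail arc* of cost zero in parallel with a *detour*. A detour is a *toll arc* followed by a chain of pairs of parallel arcs.

The source and destination lie outside the stages. For a constant $D>0$, each stage $i$ has two *entry arcs* of cost $(i-1)D$ from the source to its first node. It also has two *exit arcs* of cost $(k-i)D$ from its last node to the destination. Only the costs inside detours are unknown.

A *transversal* $\beta=(\beta_1,\dots,\beta_k)$ is the decision that blocks the rail arc of cell $\beta_i$ in each stage $i$. Its *main route* enters stage 1 and exits stage $k$ by fixed arcs, and uses a detour exactly where the rail is blocked.

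**Lemma 3.** *In a staged network, no decision separates the source from the destination. Moreover:*

(*i*) *Every decision that is not a transversal leaves a path of cost $(k-1)D$ that uses no detour.*

(*ii*) *If every crossing of each detour selected by some transversal costs at least $D$, then $z^*\ge kD$.*

Now place one register in each detour. Along a secret transversal, make all crossings cost the same. Every other transversal leaves a register in which the evader can save one unit, and the interdictor cannot tell which register it is.

**Proposition 2.** *Let $K\ge2$, and let $W,L$ be as in Lemma 2 with $16\sqrt L<W$. There is an instance with budget $k$, with $kK(2L+2)+4k$ arcs, and with $K^k$ scenarios having integer costs in $[0,kLW]$, to which Lemma 1 applies with $\eta=16\sqrt L/W$. Thus*
$$\tau^*\ge\min\{K^k/8,\ W^2/(2^{13}L)\}.$$

**Theorem 1.** *Let $p<1$, $k\ge1$ and $m\ge2$, and suppose that $K=\lfloor qm/(56k^2\ln m)\rfloor$ is at least $2$. Then some instance with budget $k$ and at most $m$ arcs has $\tau^*\ge K^k/8$.*

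For fixed $p<1$, the worst case is therefore $\binom mk^{1-o(1)}$ whenever $k=m^{o(1)}$.

## 4. Lower Bounds for Large Budgets

Proposition 2 cannot yield more than $\exp(O(\sqrt{qm}))$, because every stage has its own long register. To go further, the stages must share the work of concealment.

Think of the decision and the secret as long integers $g$ and $h$. We want the evader's cost to contain a term $(g-h)e$, where $e$ is an integer under his control. He can then adjust his cost exactly when the interdictor has guessed wrong. Evaluation and interpolation express this long product as a weighted sum of almost linearly many products of short numbers. Each short product can be built into a few stages with short registers.

A short register does not conceal its value well enough by itself. However, all of them together can be made to leak at most one bit, in the sense of (1) below. The next lemma shows that this suffices to conceal a suitable linear combination with exponential accuracy.

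**Lemma 4.** *Let $Q\ge11$ be an integer and $\mathcal X=\{0,\dots,2^Q-1\}^{22}$. For each $X\in\mathcal X$, let $\Gamma(\cdot\,|X)$ be a distribution on a finite set of outputs, and suppose that*
$$\sum_o\max_{X}\Gamma(o|X)\le2.\tag{1}$$
*Then there are a function $e(X)=\rho_0+\sum_{j=1}^{22}\rho_jX_j$ with integer coefficients, and distributions $\pi_y$ on $\mathcal X$ for all real $y$ with $|y|\le2^{7Q}$, such that:*

(*i*) *$|e(X)-y|\le2^{2Q+1}$ on the support of $\pi_y$;*

(*ii*) *the output distributions under $\pi_y$ and $\pi_0$ are within total variation distance $2^{-Q}$.*

The evader uses the lemma to bring his cost near a fixed target. A single long register then absorbs the remainder exactly.

**Theorem 2.** *Fix $\varepsilon>0$. For all sufficiently large $m$ and all $p$ with $qm\ge m^\varepsilon$, some instance with at most $m$ arcs satisfies*
$$\log_2\tau^*\ \ge\ qm\cdot2^{-6\sqrt{\log_2(qm)}}.$$
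*Every instance with at most $m$ arcs satisfies $\log_2\tau^*\le2qm+\log_2m+1$. Hence the largest value of $\log_2\tau^*$ over these instances is $(qm)^{1-o(1)}$.*

The budget in this construction grows with the network: $k=(qm)^{1-o(1)}$.

## 5. The Case of Bounded Costs

In the instances above, the evader's savings can be tiny compared with the arc costs. We now show that this is unavoidable.

Assume that $p>0$ and $\mathcal C^0\subseteq[0,M]^m$. Fix $\varepsilon\in(0,M]$ and $\delta\in(0,1)$. Let $J$ be the least positive integer with
$$2^J>\Big(1+\frac{4J^2nM^2}{p^2\varepsilon^2}\Big)^m,\tag{2}$$
and put
$$\eta=\frac{\varepsilon}{4\sqrt J},\qquad S=\Big\lceil\frac{8JnM^2\ln(4J/\delta)}{p^2\varepsilon^2}\Big\rceil .$$

**Definition 1.** The *averaging policy* starts with $\mathcal C_1=\mathcal C^0$. In phase $j$, it selects a decision $I_j$ and a vector $\hat c_j\in\mathcal C_j$ that jointly maximize $z_{\hat c}(I)$. Call the maximum $U_j$. The policy repeats $I_j$ until $S$ periods with $z^t\le U_j-\varepsilon$ have occurred.

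Let $\bar z_j$ be the average cost in those $S$ periods. Let $\hat y_j$ be the average incidence vector of the arcs sighted in them, divided by $p$. The policy then sets
$$\mathcal C_{j+1}=\{\hat c\in\mathcal C_j:\ |\hat c\cdot\hat y_j-\bar z_j|\le\eta\}.$$
If this set is empty, it repeats $I_j$ forever. ■

Each $\mathcal C_j$ is a polytope. Shortest path duality therefore turns each maximization into a single-level mixed-integer program, as in Section 5.2 of Yang et al. (2021).

**Theorem 3.** *Against any evader, with probability at least $1-\delta$, the averaging policy has fewer than*
$$JS=O\Big(\frac{m^2nM^2}{p^2\varepsilon^2}\log^3\frac{mnM}{p\varepsilon\delta}\Big)$$
*periods with $z^t\le z^*-\varepsilon$. If $c$ is integral and $\varepsilon=1$, these periods are exactly the losses.*

**Corollary 1.** *Fix $p<1$. For all large $M$, there is an instance with $O(\log^2M)$ arcs on which, for every policy, some integer cost vector in $[0,M]^m$ and some evader cause $\Omega(M^2/\log^5M)$ losses with probability at least $1/2$.*

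**Remark 2.** Concealment pays. In the instance of Corollary 1, the evader never pays more than $z^*$, and $z^*\le M$. His expected cumulative saving is thus $\Omega(M^2/\log^5M)$. For fixed $p>0$, Proposition 1(*ii*) holds a greedy evader to an expected saving of $O(M\log^4M)$ on the same instance. ■

## 6. Conclusions

Against a general evader, response-imperfect feedback with any fixed $p_r<1$ is nearly as weak as standard feedback in the worst case. Polynomial convergence returns if whole paths are seen, if individual arc costs are sometimes revealed, if the evader is greedy, or if the costs are polynomially bounded integers.

Two gaps remain. We do not know whether the factor $2^{-6\sqrt{\log_2(qm)}}$ in Theorem 2 can be replaced by a constant. We also have not optimized the dependence on $m$, $n$ and $p$ in Theorem 3.

## References

Abbasi-Yadkori Y, Pál D, Szepesvári C (2011) Improved algorithms for linear stochastic bandits. *Advances in Neural Information Processing Systems* 24.

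Borrero JS, Prokopyev OA, Sauré D (2016) Sequential shortest path interdiction with incomplete information. *Decision Analysis* 13(1):68–98.

Borrero JS, Prokopyev OA, Sauré D (2019) Sequential interdiction with incomplete information and learning. *Operations Research* 67(1):72–89.

Borrero JS, Prokopyev OA, Sauré D (2022) Learning in sequential bilevel linear programming. *INFORMS Journal on Optimization* 4(2):174–199.

Cesa-Bianchi N, Shalev-Shwartz S, Shamir O (2011) Efficient learning with partially observed attributes. *Journal of Machine Learning Research* 12:2857–2878.

Diakonikolas I, Diakonikolas J, Kane DM, Lee JCH, Pittas T (2025) Linear regression under missing or corrupted coordinates. arXiv:2509.19242.

Glaeser G (1963) Racine carrée d'une fonction différentiable. *Annales de l'Institut Fourier* 13(2):203–210.

Impagliazzo R, Levin LA, Luby M (1989) Pseudo-random generation from one-way functions. *Proc. 21st ACM Symposium on Theory of Computing*, 12–24.

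Impagliazzo R, Naor M (1996) Efficient cryptographic schemes provably as secure as subset sum. *Journal of Cryptology* 9(4):199–216.

Israeli E, Wood RK (2002) Shortest-path network interdiction. *Networks* 40(2):97–111.

Kaufman R (1968) On Hausdorff dimension of projections. *Mathematika* 15:153–155.

Ketkov SS, Prokopyev OA (2020) On greedy and strategic evaders in sequential interdiction settings with incomplete information. *Omega* 92:102161.

Moitra A, Saks M (2013) A polynomial time algorithm for lossy population recovery. *Proc. 54th IEEE Symposium on Foundations of Computer Science*, 110–116.

Ray Choudhury J, Verchand KA, Samworth RJ, Pananjady A (2026) Assumption-lean logistic regression with missing covariates. arXiv:2610.07292.

Sherstov AA (2019) The hardest halfspace. arXiv:1902.01765.

Toom AL (1963) The complexity of a scheme of functional elements realizing the multiplication of integers. *Soviet Mathematics Doklady* 3:714–716.

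Yang J, Borrero JS, Prokopyev OA, Sauré D (2021) Sequential shortest path interdiction with incomplete information and limited feedback. *Decision Analysis* 18(3):218–244.

## Appendix A: Proofs for Theoretical Results

We use twice the following inequality, valid for nonzero vectors in any norm:
$$\Big\|\frac{u}{\|u\|}-\frac{v}{\|v\|}\Big\|\le\frac{2\|u-v\|}{\|v\|}.\tag{3}$$

***Proof of Proposition 1.*** The interdictor maintains a polytope containing $c$, initially $\mathcal C^0$. In each phase she selects $I$, and $\hat c$ in the polytope, to maximize $z_{\hat c}(I)$. The maximum $U$ is at least $z^*$. She repeats $I$ until she identifies a path $P$ avoiding $I$ whose cost is known and less than $U$. She then adds the equation for this cost to the polytope and starts a new phase.

The vector $\hat c-c$ is orthogonal to all earlier identified paths, while $\hat c(P)\ge U>c(P)$. The identified paths are therefore linearly independent, and at most $m$ phases end. If $m$ phases end, then $c$ is determined and no further loss occurs.

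(*i*) In a loss, all arcs of $P^t$ are sighted with probability at least $p^m$. She recognizes this event because the sighted arcs form a $1$–$n$ path, and the phase ends. The expected number of losses is thus at most $mp^{-m}$. If $q\le1/2$, then $p\ge4^{-q}$, which gives the second bound. If $q>1/2$, use $\binom mk\le2^m\le4^{qm}$ instead.

(*ii*) She accumulates the arcs sighted during a phase. Each lies on a shortest path avoiding $I$, so any $1$–$n$ path made of them is also shortest and has the observed cost. At the start of a loss the accumulated arcs contain no such path, since otherwise the phase would have ended. Each loss therefore adds an arc with probability at least $p$. Losses occur in at most $m$ phases, each with at most $m$ additions. ■

***Proof of Lemma 1.*** We may assume that $T_0\ge1$. Let $\mathbb P_0$ be the law of the first $T_0$ decisions and observations when each decision $I$ is answered by $\nu_I$. Define $\mathbb P_h$ similarly, using the feedback of scenario $h$ for $I\ne I_h$ and $\nu_{I_h}$ for $I_h$.

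The affinity $\sum\sqrt{\mu\nu}$ of two distributions equals $1-H(\mu,\nu)^2/2$. The policy is the same under both laws, so induction on the periods shows that the affinity of $\mathbb P_h$ and $\mathbb P_0$ is at least $(1-\eta^2/2)^{T_0}$. Hence
$$\mathrm{TV}(\mathbb P_h,\mathbb P_0)\le H(\mathbb P_h,\mathbb P_0)\le\eta\sqrt{T_0}\le1/4 .$$

Under $\mathbb P_0$, some $I_h$ is played with probability at most $T_0/|\mathcal S|\le1/4$. Under $\mathbb P_h$ it is therefore played with probability at most $1/2$. The true process in scenario $h$ agrees with $\mathbb P_h$ until $I_h$ is played, and every earlier period is a loss. This proves the first claim. The second follows from $\mathbb E[\tilde\tau]\ge1+T_0/2$. ■

***Proof of Lemma 2.*** We first show that if $f:\mathbb Z\to[0,\infty)$ has finite support and $|f(t+1)-2f(t)+f(t-1)|\le\kappa$ for all $t$, then
$$\big(\sqrt{f(t+1)}-\sqrt{f(t)}\big)^2\le2\kappa\quad\text{for all }t.\tag{4}$$
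We may assume that $\kappa>0$ and, by reflection, that $g=f(t)-f(t+1)>0$. For $j\ge1$,
$$0\le f(t+j)\le f(t)-jg+\kappa j(j-1)/2 .$$
Taking $j=\lceil g/\kappa\rceil$ gives $f(t)\ge jg/2\ge g^2/(2\kappa)$. The left side of (4) is at most $g^2/f(t)$, so (4) follows.

Now fix $w$ and let $x$ be uniform on $\{0,1\}^L$. For a view $o$, put
$$\varphi_o(t)=\Pr(\text{the view is }o\text{ and }w\cdot x=t).$$
Let $\kappa_o$ be the largest absolute second difference of $\varphi_o$. Given a view with erased set $U$, the characteristic function $\mathbb E\,e^{2\pi i\theta\,w\cdot x}$ has modulus $\prod_{j\in U}|\cos\pi\theta w_j|$. Taking a second difference multiplies this modulus by $4\sin^2\pi\theta\le4\pi^2\theta^2$. Fourier inversion and summation over $o$ give
$$\sum_o\kappa_o\le\int_{-1/2}^{1/2}4\pi^2\theta^2\prod_{j=1}^L\big(p+q|\cos\pi\theta w_j|\big)\,d\theta.\tag{5}$$

Choose the $w_j$ independently and uniformly from $\{0,\dots,W-1\}$. For $1/W\le|\theta|\le1/2$,
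$$|\mathbb E\,e^{2\pi i\theta w_j}|\le\frac1{W|\sin\pi\theta|}\le\frac12 .$$
Thus $\mathbb E\cos^2\pi\theta w_j\le3/4$, and $\mathbb E|\cos\pi\theta w_j|\le7/8$. For these $\theta$, the expected product in (5) is at most $(1-q/8)^L\le W^{-3}$. For $|\theta|<1/W$ it is at most one. The expectation of the right side of (5) is therefore at most
$$\frac{8\pi^2}{3W^3}+\frac{\pi^2}{3W^3}<\frac{32}{W^3}.$$
Fix $w$ with $\sum_o\kappa_o\le32/W^3$.

Let $\psi_t$ be the vector $(\sqrt{\varphi_o(t)})_o$. By (4), $\|\psi_{t+1}-\psi_t\|_2\le8W^{-3/2}$. Also $\|\psi_t\|_2^2=\Pr(w\cdot x=t)$, and $w\cdot x$ takes at most $LW$ values. Choose $w_0$ with $\|\psi_{w_0}\|_2\ge(LW)^{-1/2}$. Then
$$\|\psi_{w_0+s}-\psi_{w_0}\|_2\le\frac{8|s|\sqrt L}{W}\,\|\psi_{w_0}\|_2 .$$
For the stated values of $s$, this implies $\psi_{w_0+s}\ne0$. Let $\mu_s$ be uniform on the nonempty set $\{x:w\cdot x=w_0+s\}$. Then $\sqrt{O_s}=\psi_{w_0+s}/\|\psi_{w_0+s}\|_2$, and (3) completes the proof. ■

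***Proof of Lemma 3.*** Let $A_i$ consist of the entry, rail and exit arcs of stage $i$. These $k$ sets are disjoint, and each contains paths of cost $(k-1)D$. A decision that blocks all these paths must contain exactly one arc of each $A_i$. That arc must be a rail arc, because entry and exit arcs are duplicated. This proves (*i*). A transversal leaves its main route open, so no decision separates the source from the destination.

For (*ii*), implement the given transversal. Crossing any stage now costs at least $D$. The entry and exit arcs of a path charge $D$ for each stage that it does not cross. Every surviving path therefore costs at least $kD$. ■

***Proof of Proposition 2.*** Let each detour be a toll arc followed by a $W$-register, which gives the stated number of arcs. Put $D=w_0$. Since $\mu_{-1}$ exists, $1\le D\le LW$.

Scenarios are indexed by transversals $h$, with $I_h=h$. In scenario $h$, detour $h_i$ of stage $i$ has toll $D$, and its register arcs cost zero. Every other detour has toll zero, upper arc costs $w_j$ and lower arc costs zero. All costs are integers in $[0,kLW]$. By Lemma 3(*ii*), $z^*\ge kD$.

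The evader answers each non-transversal with a fixed path from Lemma 3(*i*). This is a loss. Its feedback distribution does not depend on $h$ and serves as the reference.

He answers a transversal $\beta\ne h$ along its main route, crossing the registers independently. He uses $\mu_{-1}$ in the first stage with $\beta_i\ne h_i$, and $\mu_0$ in all other stages. His cost is $kD-1$, so this is a loss.

Let $\nu_\beta$ report the cost $kD-1$, together with sightings generated by using $\mu_0$ in every stage. The true feedback differs from $\nu_\beta$ in one independent factor, where $O_{-1}$ replaces $O_0$. By Lemma 2, their $H$-distance is at most $16\sqrt L/W$. Lemma 1 now applies. ■

***Proof of Theorem 1.*** Since $K\ge2$, we have $m\ge112\ln m$, and hence $m\ge512$. Take $W=m^k$, so that $L=\lceil24k\ln m/q\rceil$. The number of arcs in Proposition 2 is at most
$$kK(2L+4)\le56Kk^2\ln m/q\le m.$$
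In particular, $LK^k\le m^k/2$, so $W^2\ge512\,m^k\ge2^{10}LK^k$. Thus $16\sqrt L<W$, and the minimum in Proposition 2 equals $K^k/8$. ■

***Proof of Lemma 4.*** Put $\sigma=2^{-8Q}$ and let $\Lambda(y)=\sigma^{-1}(1-|y|/\sigma)^+$. This probability density has a Fourier transform satisfying $0\le\hat\Lambda\le1$ and $\int\hat\Lambda=1/\sigma$. For $\zeta\in\mathbb R^{22}$ and $X$ uniform on $\mathcal X$, define
$$\varphi_o(y)=\mathbb E_X\big[\Gamma(o|X)\,\Lambda(y-\zeta\cdot X)\big],\qquad F_o(\theta)=\mathbb E_X\big[\Gamma(o|X)\,e^{-2\pi i\theta\,\zeta\cdot X}\big].$$
By Fourier inversion, whenever $|y'-y''|\le2^{-3Q}$,
$$\sum_o|\varphi_o(y')-\varphi_o(y'')|\le\mathcal E:=\int_{\mathbb R}\hat\Lambda(\theta)\min\{2,\ 2\pi2^{-3Q}|\theta|\}\sum_o|F_o(\theta)|\,d\theta.\tag{6}$$

Let $\zeta$ be a standard Gaussian vector, and let $X'$ be an independent copy of $X$. Distinct points of $\mathcal X$ are at distance at least one, so
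$$\mathbb E_\zeta|F_o(\theta)|^2=\mathbb E_{X,X'}\big[\Gamma(o|X)\Gamma(o|X')e^{-2\pi^2\theta^2\|X-X'\|_2^2}\big]\le\max_X\Gamma(o|X)^2\,\big(2^{-22Q}+e^{-2\pi^2\theta^2}\big).$$
Taking square roots and using (1), we get
$$\mathbb E_\zeta\sum_o|F_o(\theta)|\le2\big(2^{-11Q}+e^{-\pi^2\theta^2}\big).$$
Consequently,
$$\mathbb E_\zeta\,\mathcal E\le\frac{4\cdot2^{-11Q}}{\sigma}+4\pi2^{-3Q}\int_{\mathbb R}|\theta|e^{-\pi^2\theta^2}d\theta=\Big(4+\frac4\pi\Big)2^{-3Q}<6\cdot2^{-3Q}.$$
Also $\mathbb E\|\zeta\|_1\le22$. By Markov's inequality, we can fix $\zeta$ with $\mathcal E\le18\cdot2^{-3Q}$ and $\|\zeta\|_1\le66$.

The function $\varphi=\sum_o\varphi_o$ is a continuous probability density supported in an interval of length at most $66\cdot2^Q$. Choose $y_0$ with $\varphi(y_0)\ge2^{-Q}/66$. Since $Q\ge11$,
$$\mathcal E/\varphi(y_0)\le1188\cdot2^{-2Q}\le2^{-Q}.\tag{7}$$

For $|y|\le2^{7Q}$, put $y'=y_0+2^{-10Q}y$. By (6) and (7), $\varphi(y')>0$. Let $\pi_y(X)$ be proportional to $\Lambda(y'-\zeta\cdot X)$. The output distribution under $\pi_y$ is $(\varphi_o(y')/\varphi(y'))_o$. Part (*ii*) follows from (6), (7) and inequality (3) in the $\ell_1$ norm.

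Finally, let $\rho_j$ be a nearest integer to $2^{10Q}\zeta_j$ for $j\ge1$, and let $\rho_0$ be a nearest integer to $-2^{10Q}y_0$. On the support of $\pi_y$ we have $|\zeta\cdot X-y'|\le\sigma$. Hence
$$|e(X)-y|\le2^{10Q}\sigma+11\cdot2^Q\le2^{2Q+1},$$
which proves (*i*). ■

***Proof of Theorem 2.*** The upper bound follows from Proposition 1(*i*). For the lower bound, set
$$r=\big\lfloor\sqrt{\log_2(qm)}\big\rfloor-2,\qquad d=2^r,\qquad Q=d^r=2^{r^2},\qquad B=r(r+1)d .$$
Since $qm\ge m^\varepsilon$, for large $m$ the integer $r$ is large and $\min\{B,Q\}\ge2^r\ge\log_2m+11$.

*Step 1: Polynomials.* Let $\mathcal P$ be the set of polynomials in $r$ variables with coefficients in $\{0,1\}$ and degree less than $d$ in each variable. Each has $Q$ coefficients. Evaluation at
$$\xi=(2,\,2^d,\,\dots,\,2^{d^{r-1}})$$
maps $\mathcal P$ bijectively onto $\{0,\dots,2^Q-1\}$.

Let $\Omega=\{0,\dots,2d-2\}^r$, so that $|\Omega|\le2^rQ$. For $g\in\mathcal P$ and $\omega\in\Omega$,
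$$0\le g(\omega)\le Q(2d)^{r(d-1)}<2^B.$$
Lagrange interpolation in each variable gives numbers $\gamma_\omega$ such that
$$F(\xi)=\sum_{\omega\in\Omega}\gamma_\omega F(\omega)\tag{8}$$
for every polynomial $F$ of degree at most $2d-2$ in each variable. The $\gamma_\omega$ are integers, because Lagrange basis polynomials on consecutive integers take integer values at all integers.

*Step 2: Stages and scenarios.* Use a staged network with two cells per stage, labeled $0$ and $1$. There are $Q$ *coefficient stages*, and one *evaluation stage* $(\omega,b)$ for each $\omega\in\Omega$ and $0\le b<B$. Thus $k=Q+B|\Omega|$.

A transversal $\beta\in\{0,1\}^k$ specifies a polynomial $g_\beta\in\mathcal P$ through its coefficient stages. It also specifies the numbers $\beta(\omega)=\sum_b2^b\beta_{\omega,b}$. Call $\beta$ *consistent* if $\beta(\omega)=g_\beta(\omega)$ for all $\omega$.

Enumerate $\Omega$ as $\omega_1,\omega_2,\dots$, and define $\lambda\in\mathbb Z^k$ by
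$$\lambda\cdot\beta=\sum_l2^{Bl}\big(\beta(\omega_l)-g_\beta(\omega_l)\big).$$
Each difference has absolute value less than $2^B$, so $\lambda\cdot\beta=0$ exactly when $\beta$ is consistent. The scenarios are indexed by the $2^Q$ consistent transversals $h$, with $I_h=h$.

*Step 3: Detours.* The detours contain the following parts.

- Every detour has a toll arc and one pair of parallel arcs, whose choice we record as a sign $u\in\{-1,1\}$.
- Each detour of an evaluation stage also has 23 *short* registers, numbered $0,\dots,22$. These are $2^{4B}$-registers, of length $L_1=O(B/q)$.
- Each detour of the first coefficient stage also has one *long* register. This is a $2^{6Q}$-register, of length $L_2=O(Q/q)$, with weights $w'$ and offset $w_0'$.

The number of arcs is $O(kL_1+L_2)=O(r^42^{r^2+3r}/q)$. For large $r$, this is at most $2^{(r+2)^2}/q\le m$. In particular $L_1,L_2\le m$, so
$$32\sqrt{L_1}\le2^B,\qquad L_2\le2^Q.\tag{9}$$

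*Step 4: Leakage from the short registers.* Given $X\in\mathcal X$, let $f_j\in\mathcal P$ satisfy $f_j(\xi)=X_j$ for $1\le j\le22$, and let $f_0=1$. To *encode* $X$ along a main route, the evader crosses short register $j$ of stage $(\omega,b)$ according to $\mu_{f_j(\omega)}$, independently over the registers. These distributions exist by (9), since $0\le f_j(\omega)<2^B$.

Let $\Gamma(\cdot\,|X)$ be the distribution of the resulting list of views. It depends neither on the transversal nor on the costs. For one short register, Lemma 2 and (9) give
$$\sum_o\max_{0\le v<2^B}O_v(o)\le1+\sum_{0\le v<2^B}\mathrm{TV}(O_v,O_0)\le1+16\sqrt{L_1}\,2^{-2B}\le1+2^{-B-1}.$$
A main route crosses $23B|\Omega|$ short registers, which is at most $2^B$ for large $r$. By independence,
$$\sum_o\max_X\Gamma(o|X)\le(1+2^{-B-1})^{2^B}<2 .$$
Lemma 4 therefore supplies integers $\rho_j$, a function $e$ and distributions $\pi_y$.

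*Step 5: Costs.* In scenario $h$, consider the detour of cell $\beta_i$ in stage $i$. If $i=(\omega,b)$ is an evaluation stage, a crossing with sign $u$ and short-register values $v_0,\dots,v_{22}$ costs
$$D+(\beta_i-h_i)\Big(\lambda_iu+2^b\gamma_\omega\sum_{j=0}^{22}\rho_jv_j\Big).\tag{10}$$
In a coefficient stage it costs $D+(\beta_i-h_i)\lambda_iu$. A crossing $x$ of the long register adds $w'\cdot x\ge0$.

Each of these costs has the form $t_0+\sum_jt_jx_j$ in the binary choices of the detour. It is realized by upper arc costs $\max\{t_j,0\}$, lower arc costs $\max\{-t_j,0\}$, and toll $t_0-\sum_j\max\{-t_j,0\}$. Choose the integer $D>0$ large enough that all tolls are nonnegative in all scenarios.

When $\beta_i=h_i$, every crossing costs at least $D$. By Lemma 3(*ii*), $z^*\ge kD$.

*Step 6: Decisions other than consistent transversals.* The evader answers each non-transversal with a fixed path from Lemma 3(*i*).

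He answers an inconsistent transversal $\beta$ along its main route. He uses the sign $u=-\operatorname{sign}(\lambda\cdot\beta)$ in every stage, $\mu_0$ in every short register, and $x=0$ in the long register. Since $\lambda\cdot h=0$, his cost is $kD-|\lambda\cdot\beta|$.

In both cases the period is a loss. The feedback distribution does not depend on $h$, and we take it as the reference.

*Step 7: Consistent transversals $\beta\ne h$.* Put $\alpha=g_\beta(\xi)-g_h(\xi)$, an integer with $1\le|\alpha|<2^Q$. Put $y=-(w_0'+1)/\alpha$. By (9), $|y|\le L_22^{6Q}\le2^{7Q}$.

The evader follows the main route with $u=1$ in every stage, so the sign terms sum to $\lambda\cdot(\beta-h)=0$. He draws $X$ from $\pi_y$ and encodes it. By (10), consistency and (8), the short registers contribute
$$\sum_{\omega\in\Omega}\gamma_\omega\big(g_\beta(\omega)-g_h(\omega)\big)\sum_{j=0}^{22}\rho_jf_j(\omega)=\alpha\,e(X).$$

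He crosses the long register according to its distribution $\mu_s$, independently of the short registers given $X$, where
$$s=-(w_0'+1)-\alpha\,e(X)=\alpha\,(y-e(X)).$$
This is an integer, and $|s|\le2^{3Q+1}$ by Lemma 4(*i*). By (9),
$$16|s|\sqrt{L_2}\,/\,2^{6Q}\le2^{5-5Q/2}\le2^{-Q},\tag{11}$$
so $\mu_s$ exists. His total cost is exactly
$$kD+\alpha\,e(X)+w_0'+s=kD-1,$$
and the period is a loss.

Define $\nu_\beta$ to report the cost $kD-1$, together with sightings generated as above, but with $X$ drawn from $\pi_0$ and with $\mu_0$ in the long register. This distribution does not depend on $h$. By (11) and Lemma 2, replacing $\mu_s$ by $\mu_0$ changes the feedback by at most $2^{-Q}$ in total variation. By Lemma 4(*ii*), then replacing $\pi_y$ by $\pi_0$ changes it by at most another $2^{-Q}$. The squared $H$-distance from $\nu_\beta$ is thus at most $4\cdot2^{-Q}$.

*Step 8: Conclusion.* Lemma 1, with $|\mathcal S|=2^Q$ and $\eta^2=4\cdot2^{-Q}$, gives $\tau^*\ge2^{Q-7}$. Since $r\ge\sqrt{\log_2(qm)}-3$,
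$$\log_2\tau^*\ge Q-7\ge2^{r^2-9}\ge qm\cdot2^{-6\sqrt{\log_2(qm)}}.\qquad■$$

***Proof of Theorem 3.*** Call a period of phase $j$ *counted* if $z^t\le U_j-\varepsilon$. For a completed phase $j$, let $y_j$ be the average incidence vector of the paths used in its counted periods.

Whether a period is counted is determined before its sightings are drawn. Fix $v\in\{c,\hat c_j\}$. Then $S\,v\cdot(\hat y_j-y_j)$ is a sum of at most $nS$ martingale differences, one for each arc traversed in a counted period. Conditionally on the past, each lies in an interval of length at most $M/p$. We pad the sequence with zeros to length $nS$, also when the phase is never completed. By the Azuma–Hoeffding inequality, the probability that phase $j$ is completed with $|v\cdot(\hat y_j-y_j)|>\eta$ is at most
$$2\exp\Big(-\frac{2Sp^2\eta^2}{nM^2}\Big)\le\frac{\delta}{2J}.$$
With probability at least $1-\delta$, none of these events occurs for $j\le J$. Assume this from now on.

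Since $c\cdot y_j=\bar z_j$, we have $c\in\mathcal C_j$, and hence $U_j\ge z^*$, in every phase $j\le J$ that is reached. Every period of these phases with $z^t\le z^*-\varepsilon$ is therefore counted. It remains to show that phase $J$ is never completed.

Suppose that it is, and put $\Delta_j=\hat c_j-c$. Each counted path $P$ of phase $j$ satisfies $\hat c_j(P)\ge U_j\ge c(P)+\varepsilon$. Hence
$$\Delta_j\cdot\hat y_j\ge\varepsilon-2\eta\ge\varepsilon/2 .$$
Both $c$ and $\hat c_j$ lie in $\mathcal C_j$, so $|\Delta_j\cdot\hat y_i|\le2\eta$ for $i<j$. Define
$$V_j=\frac{4\eta^2}{mM^2}\,\mathrm{Id}+\sum_{i<j}\hat y_i\hat y_i^\top .$$
For $j\le J$ we have $\Delta_j^\top V_j\Delta_j\le4j\eta^2\le\varepsilon^2/4$. The Cauchy–Schwarz inequality gives $\hat y_j^\top V_j^{-1}\hat y_j\ge1$, and so $\det V_{j+1}\ge2\det V_j$.

On the other hand, $\|\hat y_j\|_2^2\le n/p^2$. The inequality $\det V\le(\operatorname{tr}V/m)^m$ then yields
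$$2^J\le\frac{\det V_{J+1}}{\det V_1}\le\Big(1+\frac{4J^2nM^2}{p^2\varepsilon^2}\Big)^m,$$
contradicting (2). Thus there are fewer than $JS$ counted periods. Finally, (2) gives $J=O(m\log(mnM/(p\varepsilon)))$, which yields the stated order of $JS$. ■

***Proof of Corollary 1.*** Apply Proposition 2 with
$$K=2,\qquad k=\lceil2\log_2M\rceil,\qquad W=\Big\lfloor\frac{M}{k\lceil24\ln M/q\rceil}\Big\rfloor .$$
For large $M$ we have $16\sqrt L<W$ and $kLW\le M$, and the network has $O(\log^2M)$ arcs. Moreover, $2^k\ge M^2$ and $W^2/L=\Omega(M^2/\log^5M)$. The probability statement of Lemma 1 gives the result. ■
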